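# Oversmoothing removes the irrepresentable condition in high-dimensional function-on-scalar regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The FLAME estimator selects predictors and smooths their effects by penalizing a norm stronger than that of the data. We ask whether the smoothing kernel changes the set of designs on which selection succeeds, and show that it can remove the irrepresentable condition altogether. Suppose the coefficient functions are rough in unrelated ways, for instance splines with different knots or independent periodic Matérn paths. Then unweighted FLAME, with one fixed very smooth kernel, recovers the support whenever the true predictors are well conditioned and each null predictor stays away from their span. The number of predictors may be nearly exponential in the sample size, and a finite sample version lets the support grow. For coefficient functions of a common roughness we also find the exact selection condition at every degree of oversmoothing, and determine when it is vacuous. Finally, we show that the regularization path ends at a matrix relative entropy projection, which can identify more significant predictors than there are observed curves.

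## 1 Introduction

Parodi and Reimherr (2018) introduced FLAME for regressing a functional outcome on many scalar predictors. It measures residuals in the space of the data, $\mathbb H$, and coefficients in a smaller space, $\mathbb K$, defined by a kernel. The kernel is regarded as a device for smoothing, while correct selection is secured by adaptive weights and an *irrepresentable condition* on the design. Yet their simulations include Matérn coefficient functions fitted with a Gaussian kernel, for which the truth has infinite penalty. This suggests a question that does not arise with a single norm or in finite dimensions: *on which designs does FLAME select correctly when its kernel is too smooth?*

The selection theorems for FLAME and for its successor AFSSEN (Mirshani and Reimherr, 2021) both assume the irrepresentable condition. Conditions of this type are essentially necessary for the lasso (Zhao and Yu, 2006) and the group lasso (Bach, 2008), and they underlie the multivariate theory of Obozinski et al. (2011). The usual remedies change the estimator, through adaptive weights (Zou, 2006), thresholding (Meinshausen and Yu, 2009) or nonconvex penalties (Loh and Wainwright, 2017). With many responses, subspace methods can instead test whether a predictor lies in the span of the signal. The group lasso is known not to share this ability in the worst case (Davies and Eldar, 2012), which has prompted nonconvex modifications (Petrosyan et al., 2023). Oversmoothing penalties have a long history in inverse problems (Natterer, 1984; Plato and Hofmann, 2025), where the concern is whether convergence rates survive. To our knowledge, oversmoothing has not been shown to improve selection.

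Our contributions are as follows. We prove that sufficient oversmoothing replaces the irrepresentable condition by the requirement that each null predictor have $R^2$ bounded away from one when regressed on the true predictors. The estimator is plain FLAME: a single convex program, with no weights, no thresholding, and a penalty that does not depend on the design. Nothing is assumed about correlations among the null predictors. We then derive a family of sharp selection conditions, indexed by $\alpha\in[0,1]$, which runs from Bach's condition to the condition on $R^2$. In one example, a first order Sobolev kernel fails and a second order one succeeds. Lastly, we identify the end of the regularization path. Sagnol and Pauwels (2019) related the group lasso to $A$-optimal design. FLAME leads instead to other criteria of Kiefer (1974), including $D$-optimality, and to matrix relative entropy.

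Section 2 gives the model and our measure of roughness. Section 3 reduces FLAME to a finite system of equations. Section 4 states the results and Section 5 illustrates them. Proofs are in the supplemental material.

## 2 Background and Methodology

Let $\mathbb H$ be an infinite-dimensional real separable Hilbert space with orthonormal basis $\{v_j\}$. Let $K=\sum_j\theta_jv_j\otimes v_j$, where $0<\theta_j\le1$ and $\theta_j\to0$. The space $\mathbb K=K^{1/2}\mathbb H$ has norm $\|h\|_{\mathbb K}=\|K^{-1/2}h\|_{\mathbb H}$. For matrices, $\|\cdot\|$ is the operator norm, $\preceq$ is the semidefinite order, and a scalar added to a matrix stands for that multiple of the identity, $\mathrm{Id}$.

**Assumption 1** *The outcomes satisfy*
$$Y_n=\sum_{i=1}^I X_{n,i}\beta_i^\star+\varepsilon_n,\qquad n=1,\dots,N.$$
*The design $\mathbf X$ is deterministic, and the columns $x_i$ of $N^{-1/2}\mathbf X$ are unit vectors. The $\varepsilon_n$ are i.i.d. centered Gaussian elements of $\mathbb H$ with covariance $C\neq0$. The $\beta_i^\star\in\mathbb H$ are nonzero exactly for $i\in\mathcal S=\{1,\dots,I_0\}$.*

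We study FLAME with all weights equal to one. Thus $\hat\beta$ minimizes, over $\mathbb K^I$,
$$L(\beta)=\frac1{2N}\|Y-\mathbf X\beta\|_{\mathbb H}^2+\lambda\sum_{i=1}^I\|\beta_i\|_{\mathbb K}.$$
We say that FLAME *recovers* $\mathcal S$ if the minimizer is unique and has support $\mathcal S$.

Put $u_j=1/\theta_j$. For $f\in\mathbb H^d$ let $f^{(j)}=(\langle f_i,v_j\rangle)_{i\le d}$, and define the *roughness profile*
$$G_f(u)=\sum_{j:\,u_j\le u}u_j\,f^{(j)}f^{(j)\top}.$$
This is the Gram matrix in $\mathbb K$ of the truncated functions. For any matrix $D$ we have $G_{Df}=DG_fD^\top$. The definition and the Cauchy–Schwarz inequality give
$$\operatorname{tr}G_f(u)\le u\|f\|^2_{\mathbb H},\qquad \|G_{f+g}-G_f\|\le2\sqrt{\operatorname{tr}G_f\operatorname{tr}G_g}+\operatorname{tr}G_g. \tag{1}$$
We write $G$ for the profile of $(\beta^\star_i)_{i\in\mathcal S}$.

An eventually positive function $U$ is *regularly varying with index $\alpha$* if $U(su)/U(u)\to s^\alpha$ as $u\to\infty$, for every $s>0$. If $\beta_i^\star\in\mathbb K$, then $G_{ii}$ has index $0$. By (1), the largest possible index is $1$. The index therefore measures how much $K$ oversmooths.

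**Example 1 (Sobolev and Gevrey Kernels)** *Let $\mathbb H$ be $L^2$ of the circle $\mathbb R/\mathbb Z$, and let $K$ have eigenvalue $1/\varphi(j)$ on the sine and cosine of frequency $j$. The Sobolev kernel of order $m$ has $\varphi(j)=1+(2\pi j)^{2m}$. A Gevrey kernel has $\varphi(j)=\exp(j^\kappa)$ with $0<\kappa<1$.*

**Example 2 (Jumps and Kinks)** *Let each $\beta_i^\star$, $i\in\mathcal S$, be piecewise smooth on the circle, and suppose some derivative of it jumps. Let $d_i\ge0$ be the lowest such order, and suppose the jump points of these derivatives form disjoint sets for different $i$. Put $b_i=2d_i+2$, and let $g_i$ be $(2\pi)^{-b_i}$ times the sum of the squared jumps.*

**Example 3 (Gaussian Paths)** *Let the Fourier coefficients of the $\beta_i^\star$, $i\in\mathcal S$, be independent centered Gaussians, with variance asymptotic to $g_ij^{-b_i}$ at frequency $j$, where $g_i>0$ and $b_i>1$. This covers independent periodic Matérn paths.*

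**Proposition 1** *In Example 2, and almost surely in Example 3, the following hold.*

1. *For a Gevrey kernel, each $G_{ii}$ is regularly varying with index $1$, and $G_{il}=o(\sqrt{G_{ii}G_{ll}})$ for $i\ne l$.*
2. *If all $b_i=b$, then $G/U\to\operatorname{diag}(g_i)$ for a regularly varying $U$. Its index is $1$ for a Gevrey kernel, and $1-(b-1)/(2m)$ for a Sobolev kernel with $2m>b-1$.*

## 3 Reduction to finite dimensions

Let $\mathbf X_1$ contain the true predictors, and suppose $\Sigma=N^{-1}\mathbf X_1^\top\mathbf X_1$ is invertible, with inverse $\Omega$. Let $P$ be the projection onto the columns of $\mathbf X_1$. Let $\hat\beta_O=(\mathbf X_1^\top\mathbf X_1)^{-1}\mathbf X_1^\top Y$ be the oracle estimate, with profile $G_O$. For $k\notin\mathcal S$ define
$$a_k=N^{-1/2}\Omega\mathbf X_1^\top x_k,\qquad R_k^2=a_k^\top\Sigma a_k=|Px_k|^2,\qquad \eta_k=N^{-1/2}x_k^\top(\mathrm{Id}-P)\varepsilon .$$
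Thus $a_k$ and $R_k^2$ come from regressing predictor $k$ on the true predictors. The irrepresentable condition of Parodi and Reimherr (2018) requires, in particular, that $|a_k|<1$.

For $w\in(0,\infty)^{I_0}$ put $W=\operatorname{diag}(w)$ and
$$F_w(u)=(W+u\Omega)^{-1},\qquad Z(w)=\lambda^{-2}\int F_w(u)\,dG_O(u)\,F_w(u).$$
The next lemma is the primal–dual witness construction (Wainwright, 2009), written for FLAME.

**Lemma 1** *Suppose $Z(w)$ has unit diagonal. Then the minimizer of $L$ among vectors supported in $\mathcal S$ is $\beta_i=\lambda w_iz_i$, where $z\in\mathbb K^{I_0}$ has Gram matrix $Z(w)$ in $\mathbb K$. If*
$$\max_{k\notin\mathcal S}\|a_k^\top z+\lambda^{-1}K\eta_k\|_{\mathbb K} \tag{2}$$
*is less than one, FLAME recovers $\mathcal S$. If it exceeds one, no minimizer of $L$ has support $\mathcal S$.*

Apart from noise, selection is thus decided by $a_k^\top Z(w)a_k$. Now the derivative of $uF_w(u)$ is $F_wWF_w$, and $uF_w(u)\to\Sigma$ as $u\to\infty$. Hence
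$$\int_0^\infty F_w(u)\,W\,F_w(u)\,du=\Sigma\qquad\text{for every }w. \tag{3}$$

This identity is the source of our results. If $\lambda^{-2}G_O(u)$ were equal to $uW$ for a diagonal $W$, then $Z(w)$ would be $\Sigma$. That matrix has unit diagonal because the predictors are standardized, so Lemma 1 would apply with $a_k^\top Z(w)a_k=R_k^2$. The estimated functions would have, in $\mathbb K$, the same correlations as the predictors.

## 4 Theoretical Properties

**Assumption 2** *For some $\nu\ge1$ and $\delta\in(0,1]$ the design satisfies the following.*

1. ***True Predictors:*** *The eigenvalues of $\Sigma$ lie in $[\nu^{-1},\nu]$.*
2. ***Null Predictors:*** *$R_k^2\le1-\delta$ for every $k\notin\mathcal S$.*

**Assumption 3** *The coefficient functions satisfy the following.*

1. ***Full Oversmoothing:*** *Each $G_{ii}$ is regularly varying with index $1$.*
2. ***Unrelated Roughness:*** *$G_{il}(u)=o(\sqrt{G_{ii}(u)G_{ll}(u)})$ as $u\to\infty$, for $i\ne l$.*

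Assumption 2 permits $|a_k|$ as large as $\sqrt{\nu(1-\delta)}$. Assumption 3 does not involve the design. By Proposition 1, a single Gevrey kernel satisfies it throughout Examples 2 and 3, even when the $\beta_i^\star$ differ in smoothness.

**Theorem 1** *Let Assumptions 1–3 hold with $I_0$, the nonzero $\beta_i^\star$, $K$, $C$, $\nu$ and $\delta$ fixed. If $\lambda\to0$ and $N\lambda^2/\log(2I)\to\infty$, then*

1. *FLAME recovers $\mathcal S$ with probability tending to one,*
2. *and $\|\hat\beta_i\|_{\mathbb K}/(\lambda\gamma_i)\to1$ in probability for $i\in\mathcal S$, where $\gamma_i\to\infty$ satisfies $G_{ii}(\gamma_i)\sim\lambda^2\gamma_i^2$.*

A suitable $\lambda$ exists whenever $\log I=o(N)$. Parodi and Reimherr (2018) single out the control of $\|\hat\beta_i\|_{\mathbb K}$ as an obstacle, and the second part supplies it in the present regime. We make no claim about the estimation rate of the heavily smoothed $\hat\beta$. However, least squares on the selected set equals $\hat\beta_O$ with probability tending to one.

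Theorem 1 follows from a finite sample result that needs no regular variation. For $\gamma\in(0,\infty)^{I_0}$ and $\Gamma=\operatorname{diag}(\gamma)$, define
$$\Delta=\int_0^\infty\big\|(\Gamma+u)^{-1}\big(\lambda^{-2}G(u)-u\Gamma\big)(\Gamma+u)^{-1}\big\|\,\frac{du}u,$$
$$\Lambda=\min\Big\{I_0\nu^{I_0},\ \nu\sqrt{3\operatorname{tr}\Gamma/\gamma_{\min}}\Big\},\qquad \tau=\frac{\delta}{104\,\nu^3\Lambda}.$$

**Theorem 2** *Let Assumptions 1 and 2 hold. Suppose that, for some $\gamma$ and some $t\ge1$,*
$$\Delta\le\tau\qquad\text{and}\qquad N\lambda^2\ge t\operatorname{tr}(C)\max\Big\{\frac{125}{\delta^2},\frac{80\,\nu I_0^2}{\tau^2\gamma_{\min}}\Big\}.$$
*Then, with probability at least $1-Ie^{-t}$, FLAME recovers $\mathcal S$ and $\big|\lambda\gamma_i/\|\hat\beta_i\|_{\mathbb K}-1\big|\le\delta/4$ for all $i\in\mathcal S$.*

**Corollary 1** *Let Assumptions 1 and 2 hold. For $i\in\mathcal S$, let the $\langle\beta_i^\star,v_j\rangle\sim\mathcal N(0,g_ij^{-b})$ be independent of each other and of the errors, with $b>1$ and $\nu^{-1}\le g_i\le\nu$. For an integer $m\ge b$ take*
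$$J=m^8,\qquad\theta_j^{-1}=1+J^b(j/J)^{2m},\qquad\lambda^2=\frac{J^{1-2b}}{2m-b+1}.$$
*If $N\ge250\,\delta^{-2}\operatorname{tr}(C)\,m^{16b-7}\log(mI)$, then FLAME recovers $\mathcal S$ with probability at least $1-c_b\nu^6\sqrt{I_0}/(\delta m)$, where $c_b$ depends only on $b$.*

In a sine basis this is a Sobolev kernel of order $m$. Taking $m$ to be a large multiple of $\nu^6\sqrt{I_0}/\delta$ shows that $\operatorname{poly}(I_0)\log I$ curves suffice, with no irrepresentable condition. The exponent is large, and we do not claim that it is sharp.

We next consider partial oversmoothing, and allow the rough parts to be correlated. For $\alpha=0$, the measure $d(u^\alpha)$ is understood as the unit mass at zero.

**Theorem 3** *Let Assumptions 1 and 2 hold, with the same quantities fixed as in Theorem 1. Suppose $G(u)/U(u)\to V$, where $U$ is regularly varying with index $\alpha\in[0,1]$ and all $V_{ii}>0$. There is exactly one $w\in(0,\infty)^{I_0}$ for which*
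$$Z_\alpha=\int F_w(u)\,V\,F_w(u)\,d(u^\alpha)$$
*has unit diagonal. With this $w$, put $\rho_N=\max_{k\notin\mathcal S}a_k^\top Z_\alpha a_k$, and let $\lambda\to0$ be deterministic.*

1. *If $\limsup\rho_N<1$ and $N\lambda^2/\log(2I)\to\infty$, then FLAME recovers $\mathcal S$ with probability tending to one.*
2. *If $\liminf\rho_N>1$, then the probability that some minimizer has support $\mathcal S$ has upper limit less than one. It tends to zero if $N\lambda^2\to\infty$.*
3. *Either $Z_\alpha=\Sigma$, or some $a$ satisfies $a^\top\Sigma a<1<a^\top Z_\alpha a$. For $I_0\ge2$, the equality $Z_\alpha=\Sigma$ holds for every nonsingular correlation matrix $\Sigma$ if and only if $\alpha=1$ and $V$ is diagonal.*
4. *For fixed diagonal $V$, we have $Z_\alpha\to\Sigma$ as $\alpha\to1$, uniformly over $\Sigma$ satisfying Assumption 2.1.*

If the $\beta_i^\star$ lie in $\mathbb K$, then $Z_0$ is their correlation matrix in $\mathbb K$, and $\rho_N<1$ is the condition of Bach (2008). Parts 2 and 3 show that neither half of Assumption 3 can be dropped. Part 4 shows that, in Examples 2 and 3 with a common exponent, every Sobolev kernel of high enough order handles all designs with given $\nu$ and $\delta$.

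Two cases are not covered. One is the boundary $\rho_N\to1$. The other is oversmoothing by the Gaussian kernel on an interval, whose eigenvalues are too widely spaced for $G_{ii}$ to have a positive index.

Our last result fixes the data and lets $\lambda\to0$. It does not require $\Sigma$ to be invertible. Write $M(\pi)=\sum_{i=1}^I\pi_ix_ix_i^\top$ and $\hat\pi_i=\|\hat\beta_i\|_{\mathbb K}/\sum_l\|\hat\beta_l\|_{\mathbb K}$.

**Theorem 4** *Fix $\mathbf X$ of rank $N$, with unit $x_i$, and fix $Y\in\mathbb H^N$. Suppose $G_Y(u)/U(u)\to V\succ0$, where $U$ is regularly varying with index $\alpha\in(0,1]$. As $\lambda\to0$, every limit point of $\hat\pi$ minimizes*
$$\operatorname{tr}\big(VM(\pi)^{\alpha-1}\big)\quad\text{if }\alpha<1,\qquad\qquad-\operatorname{tr}\big(V\log M(\pi)\big)\quad\text{if }\alpha=1,$$
*over probability vectors $\pi$ with $M(\pi)\succ0$.*

## 5 Illustrations

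### 5.1 The effect of the kernel

Take two true predictors with correlation $0.8$, whose effects are the indicators of two disjoint closed arcs. Add one null predictor with $a=(\sqrt5/2)(1,-1)^\top$. Its $R^2$ is $1/2$, but $|a|^2=5/2$. Both the irrepresentable condition and Bach's condition for the $\mathbb H$ norm penalty therefore fail.

Proposition 1 applies with $b=2$ and $V\propto\mathrm{Id}$. Symmetry and uniqueness give $w_1=w_2$, so $Z_\alpha$ is the multiple of $\Sigma^\alpha$ with trace $2$. Since $\Sigma$ has eigenvalues $1.8$ and $0.2$, we obtain $\rho_N=5/(1+9^\alpha)$.

| Kernel | $\alpha$ | $\rho_N$ | Selection |
|---|---|---|---|
| Sobolev, $m=1$ | $1/2$ | $1.25$ | inconsistent for every $\lambda\to0$ |
| Sobolev, $m=2$ | $3/4$ | $0.81$ | consistent |
| Sobolev, $m=3$ | $5/6$ | $0.69$ | consistent |
| Gevrey | $1$ | $0.50$ | consistent |

### 5.2 More significant predictors than curves

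Use a Gevrey kernel, and suppose $\mathbf X_1$ has rank $N$. Let the coefficient functions be as in Example 2 or 3 with common exponent $b$. Let the errors be as in Example 3 with exponent $b'$. By (1) and (10) below, the rougher of the two determines $V$.

If $b'>b$, then $V\propto M(\pi^\star)$, where $\pi_i^\star\propto g_i$ on $\mathcal S$ and $\pi^\star_i=0$ elsewhere. Klein's inequality (Carlen, 2010) states that $\operatorname{tr}(A\log A)\ge\operatorname{tr}(A\log B)$ for positive definite $A,B$ of unit trace, with equality only if $A=B$. Every limit point in Theorem 4 thus has $M(\pi)=M(\pi^\star)$. If the $x_ix_i^\top$ are linearly independent, then $\hat\pi\to\pi^\star$ almost surely.

So the limit of one FLAME path identifies supports of size up to $N(N+1)/2$ from $N$ curves. Recovery of quadratically many sources was previously known for covariance based methods such as sparse Bayesian learning (Khanna and Murthy, 2022).

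If $b'<b$, then $V\propto\mathrm{Id}$, and every limit point maximizes $\log\det M(\pi)$. The path then ends at a $D$-optimal design on the predictors, whatever the true support may be.

## References

Bach, F. (2008) Consistency of the group lasso and multiple kernel learning. *Journal of Machine Learning Research*, **9**, 1179–1225.

Bingham, N., Goldie, C. and Teugels, J. (1987) *Regular Variation.* Cambridge University Press.

Carlen, E. (2010) Trace inequalities and quantum entropy: an introductory course. *Contemporary Mathematics*, **529**, 73–140.

Davies, M. and Eldar, Y. (2012) Rank awareness in joint sparse recovery. *IEEE Transactions on Information Theory*, **58**, 1135–1146.

Khanna, S. and Murthy, C. (2022) On the support recovery of jointly sparse Gaussian sources via sparse Bayesian learning. *IEEE Transactions on Information Theory*, **68**. arXiv:1703.04930.

Kiefer, J. (1974) General equivalence theory for optimum designs (approximate theory). *Annals of Statistics*, **2**, 849–879.

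Loh, P.-L. and Wainwright, M. (2017) Support recovery without incoherence: a case for nonconvex regularization. *Annals of Statistics*, **45**, 2455–2482.

Meinshausen, N. and Yu, B. (2009) Lasso-type recovery of sparse representations for high-dimensional data. *Annals of Statistics*, **37**, 246–270.

Mirshani, A. and Reimherr, M. (2021) Adaptive function-on-scalar regression with a smoothing elastic net. *Journal of Multivariate Analysis*, **185**. arXiv:1905.09881.

Natterer, F. (1984) Error bounds for Tikhonov regularization in Hilbert scales. *Applicable Analysis*, **18**, 29–37.

Obozinski, G., Wainwright, M. and Jordan, M. (2011) Support union recovery in high-dimensional multivariate regression. *Annals of Statistics*, **39**, 1–47.

Parodi, A. and Reimherr, M. (2018) Simultaneous variable selection and smoothing for high-dimensional function-on-scalar regression. *Electronic Journal of Statistics*, **12**, 4602–4639.

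Petrosyan, A., Pieper, K. and Tran, H. (2023) Orthogonally weighted $\ell_{2,1}$ regularization for rank-aware joint sparse recovery: algorithm and analysis. arXiv:2311.12282.

Plato, R. and Hofmann, B. (2025) Sparse variational regularization with oversmoothing penalty term in the scale of sequence spaces. arXiv:2510.16821.

Sagnol, G. and Pauwels, E. (2019) An unexpected connection between Bayes $A$-optimal designs and the group lasso. *Statistical Papers*, **60**. arXiv:1809.01931.

Steffens, C., Pesavento, M. and Pfetsch, M. (2016) A compact formulation for the $\ell_{2,1}$ mixed-norm minimization problem. arXiv:1606.07231.

Wainwright, M. (2009) Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (lasso). *IEEE Transactions on Information Theory*, **55**, 2183–2202.

Zhao, P. and Yu, B. (2006) On model selection consistency of lasso. *Journal of Machine Learning Research*, **7**, 2541–2563.

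Zou, H. (2006) The adaptive lasso and its oracle properties. *Journal of the American Statistical Association*, **101**, 1418–1429.

# Supplemental Material

## A Subgradient Equations

We prove Lemma 1. The function $L$ is convex, continuous and coercive on $\mathbb K^I$, so it has minimizers. They share the residual $r=N^{-1/2}(Y-\mathbf X\beta)$, since the loss is strictly convex in $r$. A vector $\beta$ is a minimizer exactly when, for every $i$,
$$K(x_i^\top r)=\lambda\beta_i/\|\beta_i\|_{\mathbb K}\ \text{ if }\beta_i\ne0,\qquad\|K(x_i^\top r)\|_{\mathbb K}\le\lambda\ \text{ if }\beta_i=0. \tag{4}$$
For any $\beta$ supported in $\mathcal S$, splitting $x_k=Px_k+(\mathrm{Id}-P)x_k$ gives
$$(x_i^\top r)_{i\in\mathcal S}=\Sigma(\hat\beta_O-\beta_{\mathcal S}),\qquad x_k^\top r=a_k^\top\Sigma(\hat\beta_O-\beta_{\mathcal S})+\eta_k\quad(k\notin\mathcal S). \tag{5}$$

Define $z^{(j)}=\lambda^{-1}F_w(u_j)\hat\beta_O^{(j)}$. The Gram matrix of $z$ in $\mathbb K$ is $Z(w)$, so $\|z_i\|_{\mathbb K}=1$. With $\beta_{\mathcal S}=\lambda Wz$ we have $(\hat\beta_O-\beta_{\mathcal S})^{(j)}=\lambda u_j\Omega z^{(j)}$, that is, $K\Sigma(\hat\beta_O-\beta_{\mathcal S})=\lambda z$. Hence (4) holds on $\mathcal S$, and $\beta$ is the restricted minimizer. It is unique because $\Sigma$ is invertible.

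By (5), the quantity (2) equals $\lambda^{-1}\max_k\|K(x_k^\top r)\|_{\mathbb K}$. If it is less than one, then $\beta$ minimizes $L$. Every other minimizer has the same residual, so it vanishes off $\mathcal S$ by (4), and equals $\beta$. If (2) exceeds one, the only candidate supported in $\mathcal S$ violates (4). ∎

## B Proofs

We use three standard facts.

*Gaussian tails.* A centered Gaussian element with covariance $C'$ has squared norm greater than $5t\operatorname{tr}C'$ with probability at most $e^{-t}$, for $t\ge1$. This follows from Lemma 4 of Parodi and Reimherr (2018). Put $\xi=\hat\beta_O-\beta^\star_{\mathcal S}$ and $\sigma^2=5t\operatorname{tr}(C)/N$. The covariances of $\xi_i$ and $\eta_k$ are $\Omega_{ii}C/N$ and $(1-R_k^2)C/N$. So, with probability at least $1-Ie^{-t}$,
$$\max_{i\in\mathcal S}\|\xi_i\|_{\mathbb H}^2\le\nu\sigma^2,\qquad\max_{k\notin\mathcal S}\|K\eta_k\|_{\mathbb K}\le\max_{k\notin\mathcal S}\|\eta_k\|_{\mathbb H}\le\sigma. \tag{6}$$

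*Regular variation* (Bingham et al., 1987, Theorems 1.5.6 and 1.5.12). Let $U$ have index $\alpha\in[0,1]$. Potter's bound gives $U(su)/U(u)\le2\max(s^{\alpha-1/2},s^{\alpha+1/2})$ whenever $u$ and $su$ exceed some $u_0$. Also, since $u^2/U(u)$ has positive index, there is $T=T(\lambda)\to\infty$ with $U(T)\sim\lambda^2T^2$ as $\lambda\to0$.

*Integration by parts.* Call a matrix function $Q$ *admissible* if it is right-continuous, nondecreasing in the semidefinite order, zero for $u<0$, and $O(1+u)$. Since $F=F_w$ satisfies $F'=-F\Omega F$ and $\|F\|=O((1+u)^{-1})$, Fubini's theorem gives
$$\int F\,dQ\,F=\int_0^\infty\big(F\Omega\,FQF+FQF\,\Omega F\big)\,du. \tag{7}$$

### Proof of Theorem 2

We work on the event (6).

**Step 1: Noise in the profile.** For $f\in\mathbb H^{I_0}$ let
$$[f]^2=\lambda^{-2}\int_0^\infty\operatorname{tr}\big((\Gamma+u)^{-1}G_f(u)(\Gamma+u)^{-1}\big)\frac{du}u .$$
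Since $\int_0^\infty\gamma_i(\gamma_i+u)^{-2}du=1$, we have $[\beta^\star_{\mathcal S}]^2\le I_0(1+\Delta)\le2I_0$. By (1), (6) and the condition on $N$,
$$[\xi]^2\le\sum_{i\in\mathcal S}\frac{\|\xi_i\|_{\mathbb H}^2}{\lambda^2\gamma_i}\le\frac{\tau^2}{16I_0}.$$
Let $\Delta_O$ be $\Delta$ with $G_O$ in place of $G$. Apply (1) after conjugating by $(\Gamma+u)^{-1}$, and then the Cauchy–Schwarz inequality in $u$. This gives
$$\Delta_O\le\Delta+2[\beta_{\mathcal S}^\star][\xi]+[\xi]^2\le2\tau.$$

**Step 2: Replacing the profile by $u\Gamma$.** For $h\in[-\frac12,\frac12]^{I_0}$ put $w_i=\gamma_i/(1+h_i)$ and $F=F_w$. Then $\Gamma=W+W\operatorname{diag}(h)$, so (3) gives
$$Z(w)=\Sigma+\int_0^\infty FW\operatorname{diag}(h)F\,du+\mathcal E(h), \tag{8}$$
where $\mathcal E(h)=\int F\,dE\,F$ and $E(u)=\lambda^{-2}G_O(u)-u\Gamma$.

We have $0\preceq u\Omega^{1/2}F\Omega^{1/2}\preceq\mathrm{Id}$ and $WF=\mathrm{Id}-u\Omega F$. By Assumption 2.1, each of $\|uF\|$, $\|u\Omega F\|$ and $\|WF\|$ is therefore at most $\nu$. It follows that $\|(\Gamma+u)F\|\le5\nu/2$, and so
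$$\|FEF\|\le\tfrac{25}4\nu^2\,\|(\Gamma+u)^{-1}E(\Gamma+u)^{-1}\|.$$
Now (7) yields
$$\|\mathcal E(h)\|\le13\nu^3\Delta_O\le\frac{\delta}{4\Lambda}. \tag{9}$$

**Step 3: A stochastic matrix.** Define $H=H(h)$ by $H_{il}=w_l\int_0^\infty F_{il}^2\,du$. The diagonal of the integral in (8) is $Hh$. The entries of $H$ are nonnegative, and by (3) its row sums are $\Sigma_{ii}=1$. We claim that $\|H^{-1}\|_{\infty\to\infty}\le\Lambda$.

Let $D=(W+\nu u)^{-1}$, which is diagonal and satisfies $D\preceq F$. Writing $\circ$ for the entrywise product, the Schur product theorem gives $F\circ F-D^2=(F-D)\circ(F+D)\succeq0$. Thus
$$W^{1/2}HW^{-1/2}=W^{1/2}\Big(\int_0^\infty F\circ F\,du\Big)W^{1/2}\succeq\int_0^\infty WD^2\,du=\nu^{-1}\mathrm{Id}.$$
This has two consequences. First, since $2\gamma_i/3\le w_i\le2\gamma_i$,
$$\|H^{-1}\|_{\infty\to\infty}\le\nu\sqrt{\operatorname{tr}W/w_{\min}}\le\nu\sqrt{3\operatorname{tr}\Gamma/\gamma_{\min}}.$$
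Second, $\det H\ge\nu^{-I_0}$. By Hadamard's inequality, every minor of a stochastic matrix is at most one in absolute value. Cramer's rule then gives $\|H^{-1}\|_{\infty\to\infty}\le I_0\nu^{I_0}$, which proves the claim.

**Step 4: Conclusion.** Consider the map $h\mapsto-H(h)^{-1}(\mathcal E_{ii}(h))_{i\in\mathcal S}$. It is continuous by dominated convergence. By (9) and Step 3, it sends the cube into $[-\delta/4,\delta/4]^{I_0}$, so Brouwer's theorem gives a fixed point. At this point $Z(w)$ has unit diagonal, by (8). Using (3), (9) and $\mathrm{Id}\preceq\nu\Sigma\preceq\Lambda\Sigma$, we also have
$$Z(w)\preceq(1+\delta/4)\Sigma+\frac{\delta}{4\Lambda}\mathrm{Id}\preceq(1+\delta/2)\Sigma.$$
Hence (2) is at most
$$\sqrt{(1+\delta/2)(1-\delta)}+\sigma/\lambda\le1-\delta/4+\delta/5<1.$$
Lemma 1 gives recovery, with $\lambda\gamma_i/\|\hat\beta_i\|_{\mathbb K}=1+h_i$. ∎

### Proof of Theorem 1

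We show that $\Delta\to0$ for the stated $\gamma$. Put
$$f_{il}(u)=\frac{G_{il}(u)}{\lambda^2(\gamma_i+u)(\gamma_l+u)},\qquad q_i(u)=\frac{u\gamma_i}{(\gamma_i+u)^2}.$$
Then
$$\Delta\le\sum_i\int_0^\infty|f_{ii}-q_i|\frac{du}u+\sum_{i\ne l}\int_0^\infty|f_{il}|\frac{du}u .$$
For any fixed $u_0$, the range $u\le u_0$ contributes $o(1)$. This is because $G$ vanishes on $[0,1)$, $\gamma_i\to\infty$, and $\lambda^2\gamma_i^2\sim G_{ii}(\gamma_i)\to\infty$.

In a diagonal term, substitute $u=\gamma_is$. The integrand becomes
$$\Big|\frac{G_{ii}(\gamma_is)}{\lambda^2\gamma_i^2}-s\Big|\frac1{s(1+s)^2},$$
which tends to zero for each $s$. On $u>u_0$, Potter's bound dominates it by a multiple of the integrable function $(s^{-1/2}+s^{1/2})(1+s)^{-2}$. So the diagonal terms vanish, and $\int f_{ii}\,du/u\to1$.

For $i\ne l$ and any $\epsilon>0$, Assumption 3.2 gives $|f_{il}|\le\epsilon\sqrt{f_{ii}f_{ll}}$ beyond some $u_0$. By the Cauchy–Schwarz inequality, the off-diagonal terms vanish as well.

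Since $\Lambda\le I_0\nu^{I_0}$, the tolerance $\tau$ is bounded below, whatever the ratios of the $\gamma_i$. Theorem 2 with $t=(N\lambda^2\log 2I)^{1/2}$ gives the first part. The second follows because Assumption 2 remains true when $\delta$ is decreased. ∎

### Proof of Corollary 1

Here $c$ denotes constants depending only on $b$. We may assume $m\ge c_b\nu^6\sqrt{I_0}/\delta$ with $c_b$ large, since otherwise there is nothing to prove. In particular, $I_0\le m^2$. Put $T=J^b$, $\gamma_i=g_iT$ and
$$\mu=\lambda^2T^2=\frac{J}{2m-b+1}\ge\frac{m^7}2.$$
Then $\Lambda\le\nu^2\sqrt{3I_0}$, so $\tau\ge\delta/(181\nu^5\sqrt{I_0})$. Since $\gamma_{\min}\ge m^8/\nu$, the maximum in Theorem 2 is $125/\delta^2$. Since $\lambda^{-2}\le2m^{16b-7}$, the condition on $N$ there holds with $t=\log(mI)$. By Markov's inequality, it remains to show that $\mathrm E\Delta\le c\nu/m$.

Let $\tilde G$ be the profile of $(g_i^{-1/2}\beta_i^\star)_{i\in\mathcal S}$. As $g_i(g_i+x)^{-2}\le\nu(1+x)^{-2}$ for $x\ge0$,
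$$\Delta\le\nu\int_0^\infty\big\|\mu^{-1}\tilde G(u)-u/T\big\|\,(1+u/T)^{-2}\,\frac{du}u .$$
The range $u\le1$ contributes at most $\nu/T$. For $u=1+Ts$ with $s>0$, we have $\tilde G(u)=\sum_{j\le n}p_j\zeta_j\zeta_j^\top$. Here the $\zeta_j$ are independent standard normal vectors, $n=Js^{1/(2m)}$, and $p_j=j^{-b}+(j/J)^{2m-b}$. Comparing sums with integrals gives
$$\Big|\sum_{j\le n}p_j-\mu s^{1-\frac{b-1}{2m}}\Big|\le c+s^{1-\frac b{2m}},\qquad\Big(\sum_{j\le n}p_j^2\Big)^{1/2}\le c+m^4s^{1-\frac{b-1/2}{2m}}.$$
All three exponents of $s$ lie in $[\frac12,1]$. In Frobenius norm, $\mathrm E\|\tilde G-\mathrm E\tilde G\|_F^2=I_0(I_0+1)\sum_{j\le n} p_j^2$. Therefore
$$\mathrm E\big\|\mu^{-1}\tilde G(u)-u/T\big\|\le\frac{cI_0}{m^7}+c\Big(\frac{|\log s|}m+\frac{I_0}{m^3}\Big)(\sqrt s+s).$$
The first term integrates to at most $cI_0m^{-7}(1+\log T)\le c/m$. The second integrates to at most $c/m$, since $du/u\le ds/s$ and $u/T\ge s$. ∎

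### Proof of Theorem 3

**Step 1: Existence and uniqueness.** Write $F_{\mathbf 1}$ for $F_w$ at $w=(1,\dots,1)$, and define
$$\Phi(w)=\operatorname{tr}W+\int\operatorname{tr}\big((F_w-F_{\mathbf 1})V\big)\,d(u^\alpha).$$
Its $i$th partial derivative is $1-\int(F_wVF_w)_{ii}\,d(u^\alpha)$. Its second derivative along a diagonal matrix $D\ne0$ is
$$2\int\|F_w^{1/2}DF_wV^{1/2}\|_F^2\,d(u^\alpha).$$
The integrand is continuous and equals $\sum_iD_{ii}^2V_{ii}/w_i^3>0$ at $u=0$. So $\Phi$ is strictly convex.

Let $\bar w=\max(1,\max_iw_i)$. Then $F_w-F_{\mathbf 1}\succeq-(\bar w-1)F_{\mathbf 1}F_{\bar w\mathbf 1}$. By dominated convergence, the integral over $u>1$ is at least $-\bar w\,q(\bar w)$, for a bounded function $q$ that vanishes at infinity. Also $\operatorname{tr}(F_wV)\ge V_{ii}/(w_i+u\Omega_{ii})$ by the Cauchy–Schwarz inequality. Since $\alpha\le1$, the integral of this bound over $[0,1]$ diverges as $w_i\to0$. Hence $\Phi\to\infty$ at the boundary of the orthant and at infinity, and it has exactly one critical point.

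**Step 2: Stability.** Suppose $\Sigma_n\to\Sigma$, and that admissible functions $Q_n$ satisfy
$$\int_0^\infty\|Q_n(s)-s^\alpha V\|(1+s)^{-3}ds\to0.$$
Define $\Phi_n$ like $\Phi$, using $\Sigma_n$ and $dQ_n$. By (7) and dominated convergence, $\int F_w\,dQ_n\,F_w$, computed with $\Sigma_n$, converges to $\int F_wVF_w\,d(s^\alpha)$ locally uniformly in $w$. So $\nabla\Phi_n\to\nabla\Phi$ locally uniformly, and $\Phi_n(\mathbf 1)=\Phi(\mathbf 1)$.

Consequently, any small ball about the minimizer of $\Phi$ eventually contains an interior minimizer of $\Phi_n$. We obtain $w_n$ for which $\int F_{w_n}dQ_nF_{w_n}$ has unit diagonal and converges to $Z_\alpha$. Taking $Q_n(s)=s^{\alpha_n}V$ shows that $Z_\alpha$ is jointly continuous in $(\alpha,\Sigma)$.

**Step 3: Parts 1 and 2.** By passing to subsequences, we may assume that $\Sigma$ converges and that $N\lambda^2$ either diverges or is bounded.

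Suppose it diverges. Choose $T$ with $U(T)\sim\lambda^2T^2$, and put $Q_N(s)=G_O(Ts)/(\lambda T)^2$. Then $Z(Tw)=\int F_w\,dQ_N\,F_w$. We have $G(Ts)/(\lambda T)^2\to s^\alpha V$ for each $s>0$. These functions are uniformly $O(1+s^{3/2})$, by monotonicity and Potter's bound. Moreover,
$$\frac{\operatorname{tr}G_\xi(Ts)}{(\lambda T)^2}\le\frac{s\|\xi\|_{\mathbb H}^2}{\lambda^2T}=s\cdot o_P(1).$$
By (1), the hypothesis of Step 2 holds in probability. Thus Lemma 1 applies with probability tending to one, with a Gram matrix $Z_\alpha+o_P(1)$. As $|a_k|^2\le\nu$, we get $\max_k\|a_k^\top z\|_{\mathbb K}^2=\rho_N+o_P(1)$.

In part 1, the noise in (2) is $o_P(1)$ uniformly in $k$, by (6). In part 2 we need only the deterministic index $k$ attaining $\rho_N$, for which the noise is $O_P((N\lambda^2)^{-1/2})$. Lemma 1 gives both conclusions.

Now suppose $N\lambda^2$ is bounded. Fix $k\notin\mathcal S$, and choose $j$ with $\langle Cv_j,v_j\rangle>0$. The restricted minimizer is a function of $\hat\beta_O$, which is independent of $\eta_k$. By (4) and (5), it minimizes $L$ only if $\langle\eta_k,v_j\rangle$ falls in an interval of length $2\lambda\theta_j^{-1/2}$ determined by $\hat\beta_O$. This Gaussian variable has variance at least $\delta\langle Cv_j,v_j\rangle/N$, so the probability stays away from one.

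**Step 4: Parts 3 and 4.** The matrix $Z_\alpha-\Sigma$ has trace zero. If it is nonzero it has a positive eigenvalue, and a rescaled eigenvector gives $a$.

If $\alpha=1$ and $V$ is diagonal, then (3) shows that $W=V$ and $Z_1=\Sigma$. Part 4 follows from this, joint continuity and compactness.

For the converse, put $B=W^{1/2}\Sigma W^{1/2}$ and $\tilde V=W^{-1/2}VW^{-1/2}$. Then
$$W^{1/2}Z_\alpha W^{1/2}=\int B(B+u)^{-1}\,\tilde V\,B(B+u)^{-1}\,d(u^\alpha).$$
In an eigenbasis of $B$, the right side multiplies each entry of $\tilde V$ by a positive number. On the diagonal, at eigenvalue $x$, this number is $c_\alpha x^\alpha$, where $c_\alpha=\int(1+u)^{-2}d(u^\alpha)$. Hence $Z_\alpha=\Sigma$ forces $\tilde V=B^{1-\alpha}/c_\alpha$.

Taking $\Sigma=\mathrm{Id}$ shows that $V$ must be diagonal. If $\alpha<1$, the same identity then makes $B$, and so $\Sigma$, diagonal. Equality therefore fails for every other $\Sigma$. ∎

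### Proof of Theorem 4

We use the standard variational form of a group penalty (see Steffens et al., 2016):
$$\lambda\|\beta_i\|_{\mathbb K}=\min_{\gamma_i\ge0}\tfrac12\big(\|\beta_i\|^2_{\mathbb K}/\gamma_i+\lambda^2\gamma_i\big),$$
where $0/0=0$. Put $y=N^{-1/2}Y$. For fixed $\gamma$, minimizing over $\beta$ is a ridge regression in each coordinate $j$. It follows that $\gamma_i=\|\hat\beta_i\|_{\mathbb K}/\lambda$ minimizes
$$\sum_jy^{(j)\top}\big(\mathrm{Id}+\theta_jM(\gamma)\big)^{-1}y^{(j)}+\lambda^2\sum_i\gamma_i .$$
Choose $T$ with $U(T)/N\sim\lambda^2T^2$, and put $Q_\lambda(s)=G_y(Ts)/(\lambda T)^2$. Divide by $\lambda^2T$ and subtract a constant. Then $w=\gamma/T$ minimizes, over $[0,\infty)^I$, the convex function
$$\Psi_\lambda(w)=\sum_iw_i+\int\operatorname{tr}\Big[\big((M(w)+s)^{-1}-(1+s)^{-1}\big)\,dQ_\lambda(s)\Big].$$
As in Step 3 above, $\int\|Q_\lambda(s)-s^\alpha V\|(1+s)^{-3}ds\to0$. Integration by parts shows that $\Psi_\lambda$ converges, locally uniformly on $\{w\ge0:M(w)\succ0\}$, to
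$$\Psi(w)=\sum_iw_i+\operatorname{tr}\big(Vf_\alpha(M(w))\big),\qquad f_\alpha(x)=\int\Big(\frac1{x+s}-\frac1{1+s}\Big)d(s^\alpha).$$
Here $f_1(x)=-\log x$, while for $\alpha<1$, $f_\alpha(x)$ is a positive multiple of $x^{\alpha-1}-1$.

Since $V\succ0$, the function $\Psi$ diverges as $M(w)$ becomes singular or $|w|\to\infty$. Its minimizers thus form a nonempty compact convex set on which $M\succ0$. Fix a small $\epsilon>0$, and consider the points of the orthant at distance $\epsilon$ from this set. For small $\lambda$, the values of $\Psi_\lambda$ at these points all exceed its values on the set. By convexity, every minimizer of $\Psi_\lambda$ then lies within $\epsilon$ of the set.

Finally, if $w$ minimizes $\Psi$ and $c=\sum_iw_i$, then $w/c$ minimizes $\operatorname{tr}(Vf_\alpha(cM(\pi)))$ over probability vectors. This is an increasing affine function of the stated criterion. ∎

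### Proof of Proposition 1

Put $p_j=\varphi(j)j^{-b}$ and $U_b(u)=2\sum_{j\ge1:\,\varphi(j)\le u}p_j$. The sum $\sum_{j\le n}p_j$ is asymptotic to $\kappa^{-1}n^{1-\kappa-b}\exp(n^\kappa)$ for a Gevrey kernel, and to a multiple of $n^{2m-b+1}$ for a Sobolev kernel. Since $\varphi(n+1)/\varphi(n)\to1$, we obtain, respectively,
$$U_b(u)\sim2\kappa^{-1}u(\log u)^{(1-\kappa-b)/\kappa}\qquad\text{and}\qquad U_b(u)\sim c\,u^{1-(b-1)/(2m)}. \tag{10}$$
In both cases $p_j$ is eventually monotone, and $\max_{j\le n}p_j/\sum_{j\le n}p_j=O(n^{-c})$ for some $c>0$.

We have $U_{(b_i+b_l)/2}\le\sqrt{U_{b_i}U_{b_l}}$. It therefore suffices to show, with $b=(b_i+b_l)/2$, that
$$G_{il}(u)=\big(g_i\mathbf 1_{\{i=l\}}+o(1)\big)\,U_b(u). \tag{11}$$

In Example 2, let $J_{i,t}$ be the jump at $t$ of the $d_i$th derivative of $\beta_i^\star$. Integration by parts shows that the $j$th complex Fourier coefficient of $\beta_i^\star$ is
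$$(2\pi\mathrm ij)^{-d_i-1}\Big(\sum_tJ_{i,t}e^{-2\pi\mathrm ijt}+O(1/j)\Big).$$
For $t\ne t'$, Abel summation gives $\sum_{j\le n}p_je^{2\pi\mathrm ij(t-t')}=O(\max_{j\le n}p_j)$. So only the terms with $t=t'$ contribute at order $U_b$. These occur only when $i=l$, which gives (11).

In Example 3, $G_{il}$ is a sum of independent, uniformly subexponential variables with weights $p_j$, and its mean satisfies (11). At frequency cutoff $n$, Bernstein's inequality bounds the probability of a deviation larger than $\epsilon U_b$ by $2\exp(-c_\epsilon n^c)$. The Borel–Cantelli lemma gives (11) almost surely. ∎
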